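\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hO}{\hat\Omega}
\newcommand{\tO}{\tilde\Omega}

\title{Graphical Models and the $L_{1,2}$ Norm in Large Networks:\\
A Necessary and Sufficient Condition for Asymptotic Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Structured Graphical Lasso (SGLASSO) penalizes the squared $L_{1,2}$ norm of a precision matrix. Chiong and Moon proved that, for a fixed number $p$ of nodes, it is asymptotically equivalent to an infeasible Graphical Lasso weighted by the true degrees. We determine on which large networks this remains true. Let $T$ be the sample size, let $\log p=o(T)$, and let the tuning parameter $\lambda\to0$ be at least a constant times $\sqrt{\log p/T}$. The equivalence holds for all well-conditioned models with bounded weighted degrees on a given network if and only if deleting $o(p\lambda)$ nodes leaves every node with $o(1/\lambda)$ links. No irrepresentability or minimum signal condition is needed. Sufficiency follows from a finite-sample inequality with dimension-free constants, which also gives a common first-order expansion of the two estimators. Under the original tuning $\lambda\asymp T^{-1/2}$, the equivalence holds for $p=o(\sqrt T)$ and can fail when $p\asymp\sqrt T$.
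\end{abstract}

\section{Introduction}

A Gaussian graphical model describes a random vector $(X_1,\dots,X_p)$ by a network. Two nodes are linked when the corresponding entry of the precision matrix $\Omega_0=\Sigma_0^{-1}$ is non-zero, that is, when the two variables are dependent given all the others. In economic applications the nodes are firms, banks or countries, and their number $p$ is often large relative to the number $T$ of observations.

The Graphical Lasso (GLASSO) estimates $\Omega_0$ by penalizing the Gaussian likelihood with the $L_{1,1}$ norm. Chiong and Moon (2018) proposed the squared $L_{1,2}$ norm in its place, and called the resulting estimator SGLASSO. Their Theorem 1 explains what this penalty does. SGLASSO behaves asymptotically like a GLASSO that gives entry $(i,j)$ the weight $d_i+d_j$, where $d_j=\sum_i|\Omega_{0,ij}|$ is the unknown weighted degree of node $j$. That theorem keeps $p$ and $\Omega_0$ fixed and gives no rate.

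Our main finding is a characterization of the large networks on which the equivalence survives (Theorem \ref{t:iff}). We allow any $p$ with $\log p=o(T)$, and consider well-conditioned precision matrices with bounded weighted degrees. With the usual high-dimensional tuning $\lambda$, the equivalence holds for all such matrices on a network exactly when
\begin{quote}
one can delete $o(p\lambda)$ nodes so that every remaining node has $o(1/\lambda)$ links.
\end{quote}
All networks with $o(1/\lambda)$ links per node qualify, and so do power-law networks with exponent above two. A large core-periphery network qualifies if and only if the share of nodes in its core is $o(\lambda)$.

The sufficiency half rests on a deterministic inequality (Theorem \ref{t:main}). It bounds the distance between the two estimators by an explicit fraction of their estimation error, and shows that both are approximated by the solution of one penalized quadratic problem. We also treat the tuning $\sqrt T\lambda\to\lambda_0$ of Chiong and Moon, for which the threshold is $p\asymp\sqrt T$ (Theorem \ref{t:root}). For fixed $p$ this improves their remainder from $o_p(T^{-1/2})$ to $O_p(T^{-1})$, and corrects a constant in their limit law.

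The difficulty is that the SGLASSO weights are the estimated degrees. The natural way to control them is a bound on the largest column error, and for $p\gg T$ the standard route to such a bound uses an irrepresentability condition. We avoid this route. We prove that the column errors of the quadratic problem have a moment of order slightly above the obvious one, so that they cannot concentrate on a few nodes. Removing the worst nodes then produces a matrix that is nearly optimal for both penalized likelihoods.

Section 2 sets out the estimators and an example. Section 3 states the results, Section 4 applies them to familiar networks, and Section 5 concludes. The proofs are in the Appendix.

\subsection{Related literature}

The closest result is Theorem 1 of Chiong and Moon (2018), which builds on the fixed-dimensional arguments of Knight and Fu (2000) and Yuan and Lin (2007). We know of no extension of it to growing $p$. Hejn\'y et al.\ (2026) develop asymptotic theory for another non-separable penalty, Graphical SLOPE. Other penalties that adapt to node degrees appear in Liu and Ihler (2011), Tan et al.\ (2014) and McGillivray et al.\ (2019).

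For GLASSO with $s$ links, Rothman et al.\ (2008) and Lam and Fan (2009) obtain rates when $(p+s)\log p=o(T)$, or $s\log p=o(T)$ for a version based on correlations. Ravikumar et al.\ (2011) allow many more links under irrepresentability. The entrywise expansions of de-sparsified GLASSO in Jankov\'a and van de Geer (2018) need either irrepresentability or fewer than $\sqrt T$ links in total. Zhuang and Lederer (2018) give slow-rate bounds in Kullback--Leibler loss without such conditions. None of these papers compares the $L_{1,2}$ penalty with its degree-weighted counterpart.

Approximating a penalized estimator by a penalized quadratic problem, up to a term negligible relative to the estimation error, is due in high-dimensional regression to Javanmard and Montanari (2018) and Bellec and Kuchibhotla (2019). We adopt their notion of a first-order expansion. Their lasso results require fewer non-zero parameters than observations, whereas here even the diagonal may have far more than $T$ entries. In regression the squared $L_{1,2}$ penalty is known as the elitist or exclusive lasso; see Kowalski (2009), Zhou et al.\ (2010), Campbell and Allen (2017) and Gregoratti et al.\ (2021).

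Our proofs borrow several devices. The gain in moments is in the spirit of Meyers (1963). It comes from conjugating $\Omega_0$ by a weight, as in Combes and Thomas (1973), and the weight is built by the iteration of Rubio de Francia (1984). We also use the GLASSO duality of Banerjee et al.\ (2008) and, for necessity, the fixed-point construction of Ravikumar et al.\ (2011).

\section{Setup}

For a matrix $A$, let $A_j$ be its $j$-th column and $d_j(A)=\sum_i|A_{ij}|$. We write
\[
\|A\|_{1,1}=\sum_jd_j(A),\qquad \|A\|_{1,2}^2=\sum_jd_j(A)^2,\qquad \|A\|_{1,\infty}=\max_jd_j(A).
\]
The Frobenius norm, the operator norm and the largest absolute entry are $\|A\|_F$, $\|A\|_{\op}$ and $\|A\|_{\max}$. We put $\langle A,B\rangle=\tr(A'B)$, and write $|x|_1$ and $|x|_2$ for vector norms. The Kullback--Leibler loss is
\[
\KL(\Omega,\Theta)=\tr(\Omega\Theta^{-1})-\log\det(\Omega\Theta^{-1})-p .
\]

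Let $\omega_{ij}$ be the entries of $\Omega_0$ and let $d_j=d_j(\Omega_0)$. Fix $M\ge2$. We assume that $\Omega_0$ belongs to the class $\mathcal P(M)$ of symmetric matrices with
\[
\Omega_0\succeq M^{-1}I\qquad\text{and}\qquad \max_jd_j\le M .
\]
A bound on $\max_jd_j$ is common in this literature (Cai et al., 2011). It does not limit the number of links of a node, and every fixed precision matrix lies in some $\mathcal P(M)$.

Let $\hat\Sigma=T^{-1}\sum_tX_tX_t'$ and $N=\hat\Sigma-\Sigma_0$. For $\lambda>0$, SGLASSO and the infeasible GLASSO are
\begin{align}
\hO&=\argmin_{\Omega\succ0}\Big\{\tr(\Omega\hat\Sigma)-\log\det\Omega+\lambda\|\Omega\|_{1,2}^2\Big\},\\
\tO&=\argmin_{\Omega\succ0}\Big\{\tr(\Omega\hat\Sigma)-\log\det\Omega+\lambda\sum_{i,j}(d_i+d_j)|\Omega_{ij}|\Big\}.
\end{align}
These are the estimators $\hO_\lambda$ and $\hO_{D_p}$ of Chiong and Moon (2018). In particular, the diagonal is penalized. Both objectives are strictly convex with compact sublevel sets, so the minimizers exist and are unique. Their common first-order term will be
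\begin{equation}\label{e:U}
U=\argmin_{Z=Z'}\Big\{\tfrac12\tr(Z\Sigma_0Z\Sigma_0)+\tr(ZN)+\lambda\sum_{i,j}(d_i+d_j)|\omega_{ij}+Z_{ij}|\Big\}.
\end{equation}

\subsection{Motivating example}

Suppose that $\lambda\to0$ and $p\lambda\to\infty$, and consider three networks with about $p$ links each: a chain, a single star, and a union of disjoint stars with $\lceil1/\lambda\rceil$ leaves each. Theorem \ref{t:iff} shows that the equivalence holds on the first two and fails on the third. Neither the total number of links nor the size of the largest hub decides the matter.

The intuition is as follows. The penalty shrinks each link by an amount of order $\lambda$. A node with about $1/\lambda$ links can therefore lose a fixed fraction of its weighted degree, and SGLASSO then penalizes its links too lightly. One such node contributes about $\lambda$ to the Kullback--Leibler loss, while the diagonal alone contributes about $p\lambda^2$. These nodes thus become visible once there are about $p\lambda$ of them.

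\section{Theoretical properties}

We begin with a finite-sample result, which needs no assumption on the distribution of the data. Define
\[
\eta_j=\sum_i\min(|\omega_{ij}|,\lambda),\qquad R=\sum_{i,j}\min(\omega_{ij}^2,\lambda^2),\qquad \gamma=\frac1{2M}.
\]
The number $\eta_j$ is the part of $d_j$ that soft-thresholding at $\lambda$ would remove. The number $R$ is the scale of the estimation error.

\begin{theorem}\label{t:main}
There are constants $c,C>0$, depending only on $M$, with the following property. Let $\Omega_0\in\mathcal P(M)$ and $\|N\|_{\max}\le\lambda/M$. Suppose that, for some $t>0$,
\[
\varepsilon:=t^{\gamma}+\frac{\lambda}{R}\sum_j(\eta_j-t)_+\le c .
\]
Then
\begin{equation}\label{e:main}
\KL(\hO,\tO)\le C\varepsilon\,\KL(\tO,\Omega_0),\qquad
\|\hO-\tO\|_{1,1}\le C\sqrt\varepsilon\,\|\tO-\Omega_0\|_{1,1}.
\end{equation}
Moreover, $\|U\|_{1,1}\ge cR/\lambda$, and for both $\Omega=\hO$ and $\Omega=\tO$,
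\begin{equation}\label{e:exp}
\|\Omega-\Omega_0-U\|_{1,1}\le C\sqrt\varepsilon\,R/\lambda .
\end{equation}
The losses $\KL(\hO,\Omega_0)$ and $\KL(\tO,\Omega_0)$ lie in $[cR,CR]$ and differ by at most $C\sqrt\varepsilon R$.
\end{theorem}

If no node has more than $k$ links, then $t=(k+1)\lambda$ gives $\varepsilon=\{(k+1)\lambda\}^\gamma$, whatever the value of $p$. The theorem also covers dense matrices with many small entries.

For the asymptotic statements, $p$, $\lambda$ and $\Omega_0$ may all depend on $T$, while $M$ is fixed.

\begin{assumption}\label{a:1}
The observations are i.i.d.\ $\mathcal N(0,\Sigma_0)$. As $T\to\infty$, we have $\lambda\to0$, $T\lambda^2\to\infty$ and $T\lambda^2\ge C_0\log p$, where $C_0$ is a sufficiently large constant depending only on $M$.
\end{assumption}

Normality and independence are used only to obtain
\begin{equation}\label{e:noise}
\Pr(\|N\|_{\max}\le\lambda/M)\to1,\qquad \max_{i,j}\mathbb E N_{ij}^2=O(1/T).
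\end{equation}

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal P(M,G)$ consist of the matrices in $\mathcal P(M)$ all of whose links belong to $G$. Let $h_G(k)$ be the smallest number of nodes whose deletion from $G$ leaves every remaining node with at most $k$ links.

\begin{theorem}\label{t:iff}
Let Assumption \ref{a:1} hold, and let $G=G_T$ be any sequence of graphs. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $u>0$, $h_G(u/\lambda)=o(p\lambda)$.
\item[(b)] For every sequence $\Omega_0\in\mathcal P(M,G)$, $\KL(\hO,\tO)=o_p(1)\KL(\tO,\Omega_0)$.
\item[(c)] For every sequence $\Omega_0\in\mathcal P(M,G)$, $\|\hO-\tO\|_{1,1}=o_p(1)\|\tO-\Omega_0\|_{1,1}$.
\end{enumerate}
\end{theorem}

Because the sequences are arbitrary, the equivalence is uniform over $\mathcal P(M,G)$. This includes entries that drift to zero at any rate.

The second half of the theorem of Chiong and Moon identifies the common limit of the two estimators. Under Assumption \ref{a:1} the penalty dominates the noise in a typical entry, and the leading term is no longer random.

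\begin{proposition}\label{p:limit}
Let $\bar U$ solve \eqref{e:U} with $N=0$. Under Assumption \ref{a:1} and condition (a), for every sequence $\Omega_0\in\mathcal P(M,G)$ and for both $\Omega=\hO$ and $\Omega=\tO$,
\[
\|\Omega-\Omega_0-\bar U\|_{1,1}=o_p(\|\bar U\|_{1,1}).
\]
\end{proposition}

Finally we return to the original tuning. There the noise exceeds the penalty in a positive fraction of the entries, and $p$ itself is restricted.

\begin{theorem}\label{t:root}
Let $\Omega_0\in\mathcal P(M)$ and $\sqrt T\lambda\to\lambda_0\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $p=o(\sqrt T)$ and $\|N\|_F=O_p(p/\sqrt T)$, then $\|\tO-\Omega_0\|_F=O_p(p/\sqrt T)$ and
\[
\|\hO-\tO\|_F+\|\tO-\Omega_0-U\|_F=O_p(p/\sqrt T)\,\|\tO-\Omega_0\|_F .
\]
\item[(b)] If $p$ and $\Omega_0$ are fixed and $\sqrt TN\Rightarrow W$, then $\hO-\tO=O_p(1/T)$. Both $\sqrt T(\hO-\Omega_0)$ and $\sqrt T(\tO-\Omega_0)$ converge in distribution to
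\[
\argmin_{Z=Z'}\Big\{\tfrac12\tr(Z\Sigma_0Z\Sigma_0)+\tr(ZW)+\lambda_0\sum_{i,j}(d_i+d_j)g_{ij}(Z_{ij})\Big\},
\]
where $g_{ij}(z)=z\operatorname{sign}(\omega_{ij})$ if $\omega_{ij}\ne0$, and $g_{ij}(z)=|z|$ otherwise.
\item[(c)] If the observations are i.i.d.\ $\mathcal N(0,I)$ and $p/\sqrt T\to\rho\in(0,\infty)$, there are constants $c,C>0$ such that $\|\hO-\tO\|_F\ge c$ and $\|\tO-I\|_F\le C$ with probability tending to one.
\end{enumerate}
\end{theorem}

For i.i.d.\ data, the condition on $N$ in (a) follows from bounded fourth moments. The limit in (b) is that of Chiong and Moon, except for the factor $\frac12$, which is missing from the arXiv version of their theorem. It comes from $\log(1+x)=x-x^2/2+O(x^3)$.

\section{Illustration}

We apply the results to three families of networks under Assumption \ref{a:1}.

\paragraph{Networks without large hubs.} If every node has at most $k=o(1/\lambda)$ links, condition (a) holds with no deletions. For $\lambda\asymp\sqrt{\log p/T}$ this means $k^2\log p=o(T)$. Let $\Omega_0$ have $s_0$ non-zero entries. Then $R\le s_0\lambda^2$, and \eqref{e:exp} gives
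\[
\sqrt T\,\|\hO-\tO\|_{1,1}/s_0=O_p\big(\{(k+1)\lambda\}^{\gamma/2}\sqrt{\log p}\big).
\]
This tends to zero if $p$ is polynomial in $T$ and $k\le T^{\beta}$ with $\beta<1/2$. The original $o_p(T^{-1/2})$ equivalence then holds per non-zero parameter.

\paragraph{Power-law networks.} Suppose that, for all $x\ge1$, at most $Cpx^{-\beta}$ nodes have more than $x$ links, where $\beta>1$. Deleting those with more than $u/\lambda$ links gives $h_G(u/\lambda)\le Cp(\lambda/u)^\beta=o(p\lambda)$. The equivalence holds, even when the largest hubs have more than $T$ links.

\paragraph{Core-periphery networks.} Chiong and Moon (2018) find a core-periphery structure in firms' investment data. Let $m\le p/2$ core nodes be linked to all other nodes, with no further links, and let $p\lambda\to\infty$. A deletion that spares a core node can spare at most $u/\lambda=o(p)$ other nodes. Hence $h_G(u/\lambda)=m$ for large $T$, and the equivalence holds throughout $\mathcal P(M,G)$ if and only if $m/p=o(\lambda)$.

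\section{Concluding remarks}

The reading of SGLASSO as a feasible degree-weighted GLASSO extends to networks with far more nodes than observations, and a simple count of nodes tells when it is valid.

The results have limits. They assume bounded weighted degrees, and we do not claim that the exponent $\gamma$ is optimal. Theorems \ref{t:main} and \ref{t:iff} concern losses summed over the matrix, and do not assert equivalence at every single entry. Tuning parameters between $T^{-1/2}$ and $\sqrt{\log p/T}$ are not characterized.

\appendix
\section{Proofs}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$. For symmetric $A$ we have $\|A\|_{\op}\le\|A\|_{1,\infty}$. Hence the eigenvalues of $\Omega_0$ and $\Sigma_0$, as well as the degrees $d_j$, lie in $[1/M,M]$. Put
\[
w_{ij}=\lambda(d_i+d_j),\quad \pi_{ij}(x)=N_{ij}x+w_{ij}|x|,\quad
F(\Omega)=\langle\Sigma_0,\Omega\rangle-\log\det\Omega+\sum_{i,j}\pi_{ij}(\Omega_{ij}).
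\]
Write $d(\Omega)=(d_j(\Omega))_j$ and $d=d(\Omega_0)$. Completing the square shows that
\begin{equation}\label{e:square}
\tO\text{ minimizes }F(\Omega),\qquad \hO\text{ minimizes }F(\Omega)+\lambda|d(\Omega)-d|_2^2 .
\end{equation}
By convexity, $\tO$ and $\hO$ are characterized among positive definite matrices by
\begin{equation}\label{e:kkt}
(\Omega^{-1}-\hat\Sigma)_{ij}\in\lambda(v_i+v_j)\,\partial|\Omega_{ij}|\quad\text{for all }i,j,
\end{equation}
with $v=d$ for $\tO$ and $v=d(\Omega)$ for $\hO$. Here $\partial$ denotes the subdifferential. Likewise $E:=-\Sigma_0U\Sigma_0$ satisfies $E_{ij}\in\partial\pi_{ij}(\omega_{ij}+U_{ij})$, that is,
\begin{equation}\label{e:kktU}
|E_{ij}-N_{ij}|\le w_{ij},\qquad E_{ij}(\omega_{ij}+U_{ij})=\pi_{ij}(\omega_{ij}+U_{ij}).
\end{equation}

The first lemma collects standard properties of the loss.

\begin{lemma}\label{l:kl}
Let $\Omega,\Theta\succ0$.
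\begin{enumerate}
\item[(i)] $\KL(\Omega,\tO)\le F(\Omega)-F(\tO)$.
\item[(ii)] If $A$ is symmetric and $\|\Theta\|_{\op}\|A\|_{\op}\le1/2$, then
$\langle A,\Omega-\Theta\rangle\le\KL(\Omega,\Theta)+\|\Theta\|_{\op}^2\|A\|_F^2$.
\item[(iii)] Let the eigenvalues of $\Theta$ lie in $[1/L,L]$. Suppose that those of $\Omega$ do too, or that $\KL(\Omega,\Theta)\le L$. Then the eigenvalues of $\Omega$ are bounded away from $0$ and $\infty$, and $\KL(\Omega,\Theta)$, $\|\Omega-\Theta\|_F^2$ and $\|\Omega^{-1}-\Theta^{-1}\|_F^2$ are comparable, with constants depending only on $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{e:kkt}, $\tO^{-1}-\Sigma_0$ is a subgradient of $\sum\pi_{ij}$ at $\tO$. Therefore
$F(\Omega)-F(\tO)\ge\langle\tO^{-1},\Omega-\tO\rangle-\log\det(\Omega\tO^{-1})=\KL(\Omega,\tO)$.

(ii) Let $B=\Theta^{1/2}A\Theta^{1/2}$. Then
\[
0\le\KL\big(\Omega,(\Theta^{-1}-A)^{-1}\big)=\KL(\Omega,\Theta)-\langle A,\Omega-\Theta\rangle-\tr B-\log\det(I-B).
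\]
Now use $-x-\log(1-x)\le x^2$ for $|x|\le1/2$.

(iii) We have $\KL(\Omega,\Theta)=\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $\Theta^{-1/2}\Omega\Theta^{-1/2}$. In either case they lie in a compact subinterval of $(0,\infty)$ determined by $L$. On it, $\mu-1-\log\mu$, $(\mu-1)^2$ and $(1/\mu-1)^2$ are comparable.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

In this subsection $\|N\|_{\max}\le\lambda/M$. Since $2\lambda/M\le w_{ij}\le2M\lambda$,
\begin{equation}\label{e:pi}
(\lambda/M)|x|\le\pi_{ij}(x)\le3M\lambda|x|.
\end{equation}
From \eqref{e:kktU}, \eqref{e:pi} and $U=-\Omega_0E\Omega_0$ we obtain
\begin{equation}\label{e:entry}
\|E\|_{\max}\le3M\lambda,\qquad \|U\|_{\max}\le3M^3\lambda,\qquad
\omega_{ij}+U_{ij}\ne0\ \Longrightarrow\ |E_{ij}|\ge\lambda/M .
\end{equation}

\begin{lemma}\label{l:weight}
Let $0<\alpha\le1/(2M)$ and let $f\in\mathbb R^p$ have positive entries. There is a vector $\psi\ge f$ with $|\psi|_1\le2|f|_1$ such that $\Phi=\operatorname{diag}(\psi_j^\alpha)$ satisfies
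\begin{equation}\label{e:lyap}
\Phi\Omega_0+\Omega_0\Phi\succeq M^{-1}\Phi .
\end{equation}
\end{lemma}

\begin{proof}
Let $B=(|\omega_{ij}|)$ and $\psi=\sum_{n\ge0}(2M)^{-n}B^nf$. The column sums of $B$ are at most $M$, so $|\psi|_1\le2|f|_1$. Also $\psi\ge f$ and $B\psi\le2M\psi$ entrywise.

Put $s_{ij}=\frac12\log(\psi_j/\psi_i)$. The matrix $\Phi^{-1/2}(\Phi\Omega_0+\Omega_0\Phi)\Phi^{-1/2}$ has entries $2\omega_{ij}\cosh(\alpha s_{ij})$. The power series of $\cosh$ gives $0\le\cosh(\alpha s)-1\le\alpha^2\cosh s$. For any $x\in\mathbb R^p$, by symmetry,
\[
\sum_{i,j}2B_{ij}\cosh(s_{ij})|x_ix_j|=2\sum_{i,j}B_{ij}\sqrt{\frac{\psi_j}{\psi_i}}\,|x_ix_j|
\le\sum_{i,j}B_{ij}\Big(\frac{\psi_j}{\psi_i}x_i^2+x_j^2\Big)\le3M|x|_2^2 .
\]
That matrix is therefore at least $2\Omega_0-3M\alpha^2I\succeq M^{-1}I$.
\end{proof}

Define
\[
\xi_{ij}=\min(|\omega_{ij}|,\lambda),\qquad r_j=\sum_i\xi_{ij}^2,\qquad e_j=|E_j|_2^2+r_j,\qquad m_j=e_j/\lambda+\eta_j .
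\]
Note that $\sum_jr_j=R$, $0<r_j\le\lambda\eta_j$ and $\eta_j\le M$. The second bound in (ii) below is the gain in moments announced in the Introduction.

\begin{lemma}\label{l:U}
The following bounds hold.
\begin{enumerate}
\item[(i)] $|U_j|_2^2\le Ce_j$ and $|U_j|_1\le Cm_j$.
\item[(ii)] $\sum_je_j\le CR$ and $\sum_je_j^{1+\gamma}\le C\sum_jr_j^{1+\gamma}$.
\item[(iii)] $cR\le\|U\|_F^2\le CR$ and $\|U\|_{1,1}\ge cR/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use \eqref{e:entry}. If $\omega_{ij}+U_{ij}=0$, then $|U_{ij}|\le3M^3\xi_{ij}$. Otherwise $|U_{ij}|\le C|E_{ij}|$ and $|U_{ij}|\le CE_{ij}^2/\lambda$. Summing over $i$ gives both bounds.

(ii) Let $\Phi=\operatorname{diag}(\phi_j)\succ0$ satisfy \eqref{e:lyap}. Since $E\Omega_0E\succeq M^{-1}E^2\succeq0$,
\[
-\sum_{i,j}\phi_jU_{ij}E_{ij}=\tr(\Phi\Omega_0E\Omega_0E)
=\tfrac12\tr\{(\Phi\Omega_0+\Omega_0\Phi)E\Omega_0E\}\ge\frac1{2M^2}\sum_j\phi_j|E_j|_2^2 .
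\]
On the other hand, \eqref{e:kktU} and $\pi_{ij}\ge0$ give $-U_{ij}E_{ij}\le\omega_{ij}E_{ij}$. Together with $\|U\|_{\max}\le3M^3\lambda$, this yields $-U_{ij}E_{ij}\le3M^3\xi_{ij}|E_{ij}|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:weighted}
\sum_j\phi_je_j\le C\sum_j\phi_jr_j .
\end{equation}
The choice $\Phi=I$ proves the first bound. For the second, apply Lemma \ref{l:weight} with $f_j=e_j^{1+\gamma}$ and $\alpha=\gamma/(1+\gamma)$. Then $\phi_j=\psi_j^\alpha\ge e_j^\gamma$, so \eqref{e:weighted} and H\"older's inequality give
\[
\sum_je_j^{1+\gamma}\le C\sum_j\psi_j^\alpha r_j\le C\Big(2\sum_je_j^{1+\gamma}\Big)^{\alpha}\Big(\sum_jr_j^{1+\gamma}\Big)^{1-\alpha}.
\]
Rearranging proves the claim.

(iii) By \eqref{e:entry}, $\xi_{ij}\le|U_{ij}|+M|E_{ij}|$. Also $\|E\|_F\le M^2\|U\|_F$. Hence $R\le C\|U\|_F^2\le C\lambda\|U\|_{1,1}$. The upper bound on $\|U\|_F^2$ follows from (i) and (ii).
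\end{proof}

We now prove the theorem. Put $\delta=\varepsilon R$. A level $\tau\in(0,1]$, depending only on $M$, will be fixed at the end of Step 3. Constants written $K$ depend on $M$ but not on $\tau$; those written $C$ may depend on both. By taking $c$ small in the hypothesis $\varepsilon\le c$, we may assume that $t\le\tau/4$ and $\varepsilon\le1$.

\paragraph{Step 1: the exceptional nodes.} Let $H=\{j:m_j>\tau\}$. We claim that
\begin{equation}\label{e:H}
\lambda\sum_{j\in H}m_j\le C\delta,\qquad \lambda|H|\le C\delta,\qquad \sum_{j\notin H}e_jm_j\le C\delta .
\end{equation}
Considering separately $\eta_j\le2t$ and $\eta_j>2t$, we find $r_j\eta_j^\gamma\le2t^\gamma r_j+2M\lambda(\eta_j-t)_+$. Lemma \ref{l:U}(ii) and $r_j\le\lambda\eta_j$ then give
\begin{equation}\label{e:moment}
\sum_je_j(e_j/\lambda)^\gamma\le C\sum_jr_j\eta_j^\gamma\le C\delta .
\end{equation}
Let $j\in H$. If $e_j/\lambda\ge m_j/2$, then $\lambda m_j\le2e_j\le Ce_j(e_j/\lambda)^\gamma$. Otherwise $\eta_j\ge m_j/2>2t$, so $\lambda m_j\le4\lambda(\eta_j-t)_+$. This proves the first bound in \eqref{e:H}, and the second follows because $m_j>\tau$ on $H$. For $j\notin H$ we have $e_j\le\lambda$, so
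\[
e_jm_j\le e_j(e_j/\lambda)^\gamma+te_j+\lambda(\eta_j-t)_+ .
\]
Summing, and using \eqref{e:moment} and $t\sum_je_j\le Ct^\gamma R$, proves the third.

\paragraph{Step 2: a candidate solution.} Let $U^\circ$ be $U$ with the rows and columns in $H$ set to zero. Put $\Omega^\circ=\Omega_0+U^\circ$ and $b_j=|U^\circ_j|_1$. Then $b_j=0$ on $H$, and $b_j\le Km_j\le K\tau$ off $H$. By Lemma \ref{l:U}(i) and \eqref{e:H},
\begin{equation}\label{e:Uo}
\|U-U^\circ\|_F^2+\lambda\|U-U^\circ\|_{1,1}\le C\delta .
\end{equation}
The $j$-th column of $(U^\circ)^2$ is $\sum_iU^\circ_{ij}U^\circ_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:fourth}
\|(U^\circ)^2\|_F^2\le\sum_jb_j\sum_i|U^\circ_{ij}|\,|U^\circ_i|_2^2
\le K\sum_ib_i|U^\circ_i|_2^2\le C\sum_{i\notin H}m_ie_i\le C\delta .
\end{equation}

\paragraph{Step 3: a dual certificate.} We construct a matrix $E^\circ$ that is close to $E$, satisfies $|E^\circ_{ij}-N_{ij}|\le w_{ij}$, and has small operator norm.

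Start from $E^{(1)}=-\Sigma_0U^\circ\Sigma_0$. It satisfies $\|E^{(1)}\|_{\op}\le K\tau$ and $\|E^{(1)}-E\|_F^2\le C\delta$. Let
\[
H'=H\cup\{j:|E^{(1)}_j|_2^2>4\tau\lambda\},
\]
and let $E^{(2)}$ be $E^{(1)}$ with the rows and columns in $H'$ set to zero. For $j\notin H$ we have $|E_j|_2^2\le\tau\lambda$. Hence $|E_j|_2\le|E^{(1)}_j-E_j|_2$ for $j\in H'\setminus H$, and with \eqref{e:H} we get $\sum_{j\in H'}|E_j|_2^2\le C\delta$. It follows that
\[
\|E^{(2)}-E\|_F^2\le C\delta,\qquad \|E^{(2)}\|_{\op}\le K\tau,\qquad |E^{(2)}_j|_2^2\le4\tau\lambda\quad\text{for all }j.
\]
Define the symmetric set
\[
Y=\big\{(i,j):\ i,j\notin H,\ \max(|E_{ij}|,|E^{(2)}_{ij}|)>\lambda/(2M)\big\},
\]
and let $y_j$ be the number of its elements in column $j$. Then $y_j=0$ on $H$. Off $H$,
\[
\lambda^2y_j\le4M^2\big(|E_j|_2^2+|E^{(2)}_j|_2^2\big)\le K\min\big\{\tau\lambda,\ e_j+|E^{(2)}_j-E_j|_2^2\big\}.
\]
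Using Lemma \ref{l:U}(ii), \eqref{e:H} and $b_j^2\le Km_j\le K$ off $H$, we conclude that
\begin{equation}\label{e:Y}
\lambda y_j\le K\tau,\qquad \lambda^2|Y|\le CR,\qquad \lambda^2\sum_jy_jb_j^2\le C\delta .
\end{equation}
Let $E^\circ$ equal $E$ on $Y$ and $E^{(2)}$ off $Y$. Then $\|E^\circ-E\|_F^2\le C\delta$ and $\|E^\circ\|_{\max}\le3M\lambda$. Off $Y$ we have $|E^\circ_{ij}|\le\lambda/(2M)$, and $E^\circ$ vanishes on the rows and columns in $H$. Finally,
\[
|E^\circ_j-E^{(2)}_j|_1\le\sqrt{y_j}\,\big(|E_j|_2+|E^{(2)}_j|_2\big)\le K\tau,
\]
so $\|E^\circ\|_{\op}\le K\tau$.

Now fix $\tau$ so small that
\[
\max_jb_j\le\frac1{8M},\qquad \|E^\circ\|_{\op}\le\frac1{2M},\qquad \lambda\max_jy_j\le\frac12 .
\]
Then $\Omega^\circ$ and $\Theta:=(\Sigma_0+E^\circ)^{-1}$ have their eigenvalues in $[1/(2M),2M]$.

\paragraph{Step 4: the duality gap.} Define
\[
S(\Omega)=\sum_{i,j}\{\pi_{ij}(\Omega_{ij})-E^\circ_{ij}\Omega_{ij}\},\qquad \Gamma(\Omega)=\KL(\Omega,\Theta)+S(\Omega).
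\]
The functions $\Gamma$ and $F$ differ by a constant. The terms of $S$ are nonnegative on $Y$ by \eqref{e:kktU}, and at least $\lambda|\Omega_{ij}|/(2M)$ off $Y$ by \eqref{e:pi}. In particular $\Gamma\ge0$.

Consider $S(\Omega^\circ)$. If $i,j\notin H$ and $\Omega^\circ_{ij}\ne0$, then $(i,j)\in Y$ by \eqref{e:entry}, and the corresponding term vanishes by \eqref{e:kktU}. On the rows and columns in $H$ we have $\Omega^\circ=\Omega_0$ and $E^\circ=0$. Thus $S(\Omega^\circ)\le6M^2\lambda|H|\le C\delta$. Next,
\[
(\Omega^\circ)^{-1}-\Theta^{-1}=E^{(1)}-E^\circ+\Sigma_0U^\circ(\Omega^\circ)^{-1}U^\circ\Sigma_0,
\qquad 0\preceq U^\circ(\Omega^\circ)^{-1}U^\circ\preceq2M(U^\circ)^2 .
\]
By \eqref{e:fourth}, Step 3 and Lemma \ref{l:kl}(iii), $\KL(\Omega^\circ,\Theta)\le C\delta$. Hence
\begin{equation}\label{e:gap}
\Gamma(\tO)\le\Gamma(\Omega^\circ)\le C\delta .
\end{equation}

The gap also controls weighted $L_{1,1}$ distances. For any $\Omega\succ0$ and any symmetric weights $0\le q_{ij}\le1/(2M)$,
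\begin{equation}\label{e:l1}
\lambda\sum_{i,j}q_{ij}|\Omega_{ij}-\Omega^\circ_{ij}|\le\Gamma(\Omega)+\Gamma(\Omega^\circ)+8M^2\lambda^2\sum_{(i,j)\in Y}q_{ij}^2 .
\end{equation}
Indeed, the terms off $Y$ sum to at most $S(\Omega)+S(\Omega^\circ)$. The terms on $Y$ sum to $\langle A,\Omega-\Theta\rangle+\langle-A,\Omega^\circ-\Theta\rangle$, where $A_{ij}=\lambda q_{ij}\operatorname{sign}(\Omega_{ij}-\Omega^\circ_{ij})$ on $Y$ and $A_{ij}=0$ elsewhere. Since $\|A\|_{\op}\le\lambda\max_jy_j/(2M)\le1/(4M)$, Lemma \ref{l:kl}(ii) applies to both inner products. This gives \eqref{e:l1}.

\paragraph{Step 5: conclusion.} We use \eqref{e:square}, the inequality $|x|_2^2-|y|_2^2\le2x'(x-y)$, and $|d_j(\Omega^\circ)-d_j|\le b_j$. They give
\begin{align*}
\Gamma(\hO)&\le\Gamma(\Omega^\circ)+\lambda|d(\Omega^\circ)-d|_2^2-\lambda|d(\hO)-d|_2^2\\
&\le\Gamma(\Omega^\circ)+\lambda\sum_{i,j}(b_i+b_j)|\hO_{ij}-\Omega^\circ_{ij}| .
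\end{align*}
By \eqref{e:l1} with $q_{ij}=2(b_i+b_j)$ and by \eqref{e:Y}, the last term is at most $\frac12\Gamma(\hO)+\frac12\Gamma(\Omega^\circ)+C\delta$. Therefore $\Gamma(\hO)\le C\delta$, and Lemma \ref{l:kl}(i) gives
\begin{equation}\label{e:klfinal}
\KL(\hO,\tO)\le\Gamma(\hO)-\Gamma(\tO)\le C\varepsilon R .
\end{equation}

Let $\Omega$ be either estimator. Applying \eqref{e:l1} with $q_{ij}=\sqrt\varepsilon/(2M)$, and using $\lambda^2|Y|\le CR$, we get
\[
\lambda\|\Omega-\Omega^\circ\|_{1,1}\le C\sqrt\varepsilon R .
\]
With \eqref{e:Uo} this proves \eqref{e:exp}. By the definition of $\Theta$,
\[
\KL(\Omega,\Omega_0)-\KL(\Omega^\circ,\Omega_0)=\KL(\Omega,\Theta)-\KL(\Omega^\circ,\Theta)-\langle E^\circ,\Omega-\Omega^\circ\rangle,
\]
and the right-hand side is at most $C\sqrt\varepsilon R$ in absolute value. By Lemma \ref{l:kl}(iii), $\KL(\Omega^\circ,\Omega_0)$ is comparable to $\|U^\circ\|_F^2$. For small $\varepsilon$ the latter is comparable to $R$, by Lemma \ref{l:U}(iii) and \eqref{e:Uo}. This proves the statement about the two losses.

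The first bound in \eqref{e:main} now follows from \eqref{e:klfinal}. The second follows from \eqref{e:exp}, the bound $\|U\|_{1,1}\ge cR/\lambda$ and the triangle inequality. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:iff}}

A product of two coordinates of an observation has sub-exponential norm at most $C$. For $\lambda\le1$, Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) gives $\Pr(|N_{ij}|>\lambda/M)\le2\exp(-cT\lambda^2)$. A union bound proves the first part of \eqref{e:noise} when $C_0\ge4/c$. Also $\mathbb EN_{ij}^2\le2M^2/T$. We work on the event $\|N\|_{\max}\le\lambda/M$.

\paragraph{Sufficiency.} Assume (a) and fix $u>0$. Take $T$ so large that $\lambda\le\min(u,1/M)$. Let $D$ be a set of $h=h_G(u/\lambda)$ nodes whose deletion leaves at most $u/\lambda$ links per node. For $j\notin D$ we have $\eta_j\le\lambda+u+\sum_{i\in D}|\omega_{ij}|$, and for $j\in D$ we have $\eta_j\le M$. Hence $\sum_j(\eta_j-2u)_+\le2Mh$. The diagonal gives $R\ge p\lambda^2$. With $t=2u$,
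\[
\varepsilon\le(2u)^\gamma+\frac{2Mh}{p\lambda}=(2u)^\gamma+o(1).
\]
As $u$ is arbitrary, Theorem \ref{t:main} applies with $\varepsilon\to0$. This gives (b) and (c).

\paragraph{Necessity.} Suppose that (a) fails. Then $h_G(u/\lambda)\ge\kappa p\lambda$ along a subsequence, for some $u,\kappa>0$. Since $h_G$ is nonincreasing, we may assume that $u\le1/1000$. We work along this subsequence with $\lambda\le u$, and set $\Omega_0=I$ for the other values of $T$. Put $a=\lfloor u/\lambda\rfloor+1$, so that $u<a\lambda\le2u$.

\emph{Choice of the model.} We select stars in $G$ one at a time. A node is called used once it has been a center, or has been a leaf $a$ times. As long as some unused node has $a$ unused neighbors, we select it as a center and $a$ such neighbors as its leaves. Suppose that the process stops after $n$ stars. At most $2n$ nodes are then used, and deleting them leaves at most $a-1\le u/\lambda$ links per node. Thus $2n\ge\kappa p\lambda$, and so
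\begin{equation}\label{e:na}
na\ge\kappa up/2 .
\end{equation}
The stars have no link in common, because a center is never selected again. Their union $G'$ has $na$ links, with at most $2a$ at each node. Every link of $G'$ has an endpoint with at least $a$ links.

Let $\Omega_0=I+4\lambda A$, where $A$ is the adjacency matrix of $G'$. Then $\|\Omega_0-I\|_{1,\infty}\le16u$, so $\Omega_0\in\mathcal P(M,G)$. Let $J$ be the set of positions of its non-zero entries, so that $|J|=p+2na$.

\emph{Location of the estimators.} Let $\mathcal K$ be the set of symmetric matrices that vanish off $J$ and have entries in $[-3\lambda,-\lambda]$ on $J$. We show that $\hO-\Omega_0$ and $\tO-\Omega_0$ lie in $\mathcal K$.

For $\Delta\in\mathcal K$, the matrix $\Omega=\Omega_0+\Delta$ has positive entries on $J$, and $\|\Omega-I\|_{1,\infty}\le16u$. In particular $\Omega\succ0$. By the Neumann series, $\Sigma_0$ and $\Omega^{-1}$ are within $32u$ of $I$ in the same norm. Hence
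\[
Q(\Delta):=\Omega^{-1}-\Sigma_0+\Delta=\Delta-\Sigma_0\Delta\Omega^{-1}
\]
satisfies $\|Q(\Delta)\|_{\max}\le3\lambda\{(1+32u)^2-1\}\le\lambda/4$. Let $v$ stand for $d$ or for $d(\Omega)$. In both cases $|v_j-1|\le1/8$. Define $\Psi(\Delta)$ to be zero off $J$, and
\[
\Psi(\Delta)_{ij}=Q(\Delta)_{ij}-N_{ij}-\lambda(v_i+v_j)\quad\text{on }J .
\]
Since $\|N\|_{\max}\le\lambda/2$, the continuous map $\Psi$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. At that point, $(\Omega^{-1}-\hat\Sigma)_{ij}=(Q(\Delta)-\Delta-N)_{ij}$ equals $\lambda(v_i+v_j)$ on $J$, and is at most $3\lambda/4$ in absolute value off $J$. Thus \eqref{e:kkt} holds. The two choices of $v$ yield $\tO$ and $\hO$, as claimed.

\emph{Separation.} Because $\hO-\Omega_0\in\mathcal K$, the difference $d_j-d_j(\hO)$ is at least $\lambda$ times the number of links of $j$ in $G'$. By \eqref{e:kkt}, on every link of $G'$,
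\[
(\tO^{-1}-\hO^{-1})_{ij}=\lambda\{d_i-d_i(\hO)+d_j-d_j(\hO)\}\ge a\lambda^2\ge u\lambda .
\]
We have $\tO^{-1}-\hO^{-1}=\tO^{-1}(\hO-\tO)\hO^{-1}$, and both inverses have $L_{1,\infty}$ norm at most $2$. Together with Lemma \ref{l:kl}(iii), this gives
\[
\|\hO-\tO\|_{1,1}\ge nau\lambda/2,\qquad \KL(\hO,\tO)\ge c\,nau^2\lambda^2 .
\]
On the other hand, $\|\tO-\Omega_0\|_{1,1}\le3\lambda(p+2na)$ and $\KL(\tO,\Omega_0)\le C\lambda^2(p+2na)$. By \eqref{e:na}, both ratios are bounded away from zero on an event whose probability tends to one. So (b) and (c) both fail. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{p:limit}}

Lemma \ref{l:U} applies with $N=0$, so $\|\bar U\|_{1,1}\ge cR/\lambda$. Under (a), \eqref{e:exp} holds with $\varepsilon\to0$. It therefore suffices to show that $D=U-\bar U$ satisfies $\|D\|_{1,1}=o_p(R/\lambda)$. We work on the event $\|N\|_{\max}\le\lambda/M$.

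Let $\bar E=-\Sigma_0\bar U\Sigma_0$ and $\bar Y=\{(i,j):|\bar E_{ij}|>\lambda/(2M)\}$. This set is not random, and $|\bar Y|\le CR/\lambda^2$ by Lemma \ref{l:U}(ii). By \eqref{e:noise}, $\nu^2:=\sum_{\bar Y}N_{ij}^2=O_p(|\bar Y|/T)$.

On $\bar Y$, monotonicity of the subdifferential gives $(E_{ij}-\bar E_{ij})D_{ij}\ge N_{ij}D_{ij}$. Off $\bar Y$ we have $\omega_{ij}+\bar U_{ij}=0$, so $D_{ij}=\omega_{ij}+U_{ij}$. There \eqref{e:kktU} and \eqref{e:pi} give $(E_{ij}-\bar E_{ij})D_{ij}\ge\lambda|D_{ij}|/(2M)$. Since $\langle E-\bar E,D\rangle\le-M^{-2}\|D\|_F^2$, summing yields
\[
M^{-2}\|D\|_F^2+\frac\lambda{2M}\sum_{(i,j)\notin\bar Y}|D_{ij}|\le\nu\|D\|_F .
\]
Hence $\|D\|_F\le M^2\nu$. As $\sqrt T\lambda\to\infty$,
\[
\|D\|_{1,1}\le C\big(|\bar Y|^{1/2}\nu+\nu^2/\lambda\big)=O_p(|\bar Y|/\sqrt T)=o_p(R/\lambda).
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:root}}

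Write $\tilde\Delta=\tO-\Omega_0$, $\hat\Delta=\hO-\Omega_0$ and $z=\|\hO-\tO\|_F$. Inequalities below hold with probability tending to one.

\paragraph{Part (a).} By \eqref{e:kkt}, $\|\tO^{-1}-\Sigma_0\|_F\le\|N\|_F+2Mp\lambda=O_p(p/\sqrt T)$. Hence the eigenvalues of $\tO$ lie in $[1/(2M),2M]$, and $\|\tilde\Delta\|_F=O_p(p/\sqrt T)$. The map $\Omega\mapsto d(\Omega)$ is $\sqrt p$-Lipschitz from the Frobenius norm to the Euclidean norm. By Lemma \ref{l:kl}(i) and \eqref{e:square},
\[
\KL(\hO,\tO)\le\lambda|d(\tO)-d|_2^2-\lambda|d(\hO)-d|_2^2\le p\lambda\|\tilde\Delta\|_F\min(\|\tilde\Delta\|_F,2z).
\]
The right-hand side is $o_p(1)$, so Lemma \ref{l:kl}(iii) gives $\KL(\hO,\tO)\ge cz^2$. Therefore $z\le Cp\lambda\|\tilde\Delta\|_F$.

Next, $\tO^{-1}-\Sigma_0=-\Sigma_0\tilde\Delta\Sigma_0+Q$, where $Q=\Sigma_0\tilde\Delta\tO^{-1}\tilde\Delta\Sigma_0$. This matrix is a subgradient of $\sum\pi_{ij}$ at $\tO$, and $E$ is one at $\Omega_0+U$. By monotonicity,
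\[
\langle Q-\Sigma_0(\tilde\Delta-U)\Sigma_0,\ \tilde\Delta-U\rangle\ge0 .
\]
It follows that $\|\tilde\Delta-U\|_F\le M^2\|Q\|_F\le C\|\tilde\Delta\|_F^2$.

\paragraph{Part (b).} By (a), $\hO-\tO=O_p(1/T)$, $\sqrt TU=O_p(1)$, and both scaled errors equal $\sqrt TU+o_p(1)$. The matrix $\sqrt TU$ minimizes
\[
\tfrac12\tr(Z\Sigma_0Z\Sigma_0)+\tr(Z\sqrt TN)+\sqrt T\lambda\sum_{i,j}(d_i+d_j)\big(|\sqrt T\omega_{ij}+Z_{ij}|-|\sqrt T\omega_{ij}|\big).
\]
The last bracket equals $g_{ij}(Z_{ij})$ on the open set $\{\|Z\|_{\max}<\sqrt T\min_{\omega_{ij}\ne0}|\omega_{ij}|\}$. This set contains $\sqrt TU$ with probability tending to one. In that case, by convexity, $\sqrt TU$ also minimizes the objective with $g_{ij}(Z_{ij})$ in place of the bracket. By strong convexity, that minimizer is a continuous function of $(\sqrt TN,\sqrt T\lambda)$. The continuous mapping theorem gives the limit.

\paragraph{Part (c).} Here constants depend on $\rho$ and $\lambda_0$. The variables $\sqrt TN_{ij}$ have bounded moments of every order, and are asymptotically standard normal for $i\ne j$. Entries with disjoint index pairs are independent. By Chebyshev's inequality, for every continuous $f$ of polynomial growth, $p^{-2}\sum_{i,j}f(\sqrt TN_{ij})$ converges in probability to the standard normal expectation of $f$. Consequently
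\begin{equation}\label{e:lln}
\|N\|_F\le C,\qquad \sum_{i,j}(|N_{ij}|-2\lambda)_+^2\ge c,\qquad \sum_{i,j}(|N_{ij}|+2\lambda)^4\le C\lambda^2 .
\end{equation}
Also $\|N\|_{\op}=O_p(\sqrt{p/T})=o_p(1)$ (Vershynin, 2018, Theorem 4.6.1).

By \eqref{e:square}, both estimators satisfy
\[
0\ge F(\Omega)-F(I)\ge\KL(\Omega,I)+\langle N+2\lambda I,\Omega-I\rangle .
\]
Lemma \ref{l:kl}(ii) with $A=-2(N+2\lambda I)$ then gives $\KL(\Omega,I)\le4\|N+2\lambda I\|_F^2\le C$. By Lemma \ref{l:kl}(iii), both estimators have eigenvalues in $[c,C]$, and $\|\hat\Delta\|_F,\|\tilde\Delta\|_F\le C$.

Let $x_j=\sum_{i\ne j}|\hO_{ij}|$, so that $d_j(\hO)-1=x_j+\hat\Delta_{jj}$. By \eqref{e:kkt},
\[
Cz\ge\sum_{i\ne j}(\hO^{-1}-\tO^{-1})_{ij}\hO_{ij}\ge2\lambda\sum_j(x_j+\hat\Delta_{jj})x_j\ge\lambda|x|_2^2-C\lambda .
\]
Since $p\lambda\le C$, it follows that $\lambda\|\hat\Delta\|_{1,1}\le\lambda\sqrt p\,(|x|_2+C)\le C(z+\lambda)^{1/2}$.

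Finally let $\tilde E=\tO^{-1}-I$. Then $|\tilde E_{ij}-N_{ij}|\le2\lambda$, so \eqref{e:lln} gives $c\le\|\tilde E\|_F\le C$ and $\sum\tilde E_{ij}^4\le C\lambda^2$. By H\"older's inequality,
\[
c\le\tr(\tilde E\tO\tilde E)=-\langle\tilde E,\tilde\Delta\rangle
\le Cz+\Big(\sum_{i,j}\tilde E_{ij}^4\Big)^{1/4}\|\hat\Delta\|_F^{1/2}\|\hat\Delta\|_{1,1}^{1/2}
\le Cz+C(z+\lambda)^{1/4}.
\]
As $\lambda\to0$, $z$ is bounded away from zero. \hfill$\blacksquare$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Banerjee, O., L. El Ghaoui and A. d'Aspremont (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{Journal of Machine Learning Research} 9.
\item Bellec, P. C. and A. K. Kuchibhotla (2019). First order expansion of convex regularized estimators. arXiv:1910.05480.
\item Cai, T., W. Liu and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association} 106.
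\item Campbell, F. and G. I. Allen (2017). Within group variable selection through the exclusive lasso. \emph{Electronic Journal of Statistics} 11.
\item Chiong, K. X. and H. R. Moon (2018). Estimation of graphical models using the $L_{1,2}$ norm. \emph{Econometrics Journal} 21. arXiv:1709.10038.
\item Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics} 34.
\item Gregoratti, D., X. Mestre and C. Buelga (2021). Exclusive group lasso for structured variable selection. arXiv:2108.10284.
\item Hejn\'y, I., G. Bonaccolto, P. Kremer, S. Paterlini, M. Bogdan and J. Wallin (2026). Asymptotic theory for Graphical SLOPE: precision estimation and pattern convergence. arXiv:2604.12771.
\item Jankov\'a, J. and S. van de Geer (2018). Inference in high-dimensional graphical models. arXiv:1801.08512.
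\item Javanmard, A. and A. Montanari (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Annals of Statistics} 46.
\item Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. \emph{Annals of Statistics} 28.
\item Kowalski, M. (2009). Sparse regression using mixed norms. \emph{Applied and Computational Harmonic Analysis} 27.
\item Lam, C. and J. Fan (2009). Sparsistency and rates of convergence in large covariance matrix estimation. \emph{Annals of Statistics} 37.
\item Liu, Q. and A. Ihler (2011). Learning scale free networks by reweighted $\ell_1$ regularization. \emph{Proceedings of AISTATS}.
\item McGillivray, A., A. Khalili and D. A. Stephens (2019). Estimating sparse networks with hubs. arXiv:1904.09394.
\item Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Annali della Scuola Normale Superiore di Pisa} 17.
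\item Ravikumar, P., M. J. Wainwright, G. Raskutti and B. Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics} 5.
\item Rothman, A. J., P. J. Bickel, E. Levina and J. Zhu (2008). Sparse permutation invariant covariance estimation. \emph{Electronic Journal of Statistics} 2.
\item Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. \emph{American Journal of Mathematics} 106.
\item Tan, K. M., P. London, K. Mohan, S.-I. Lee, M. Fazel and D. Witten (2014). Learning graphical models with hubs. \emph{Journal of Machine Learning Research} 15.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yuan, M. and Y. Lin (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94.
\item Zhou, Y., R. Jin and S. C. H. Hoi (2010). Exclusive lasso for multi-task feature selection. \emph{Proceedings of AISTATS}.
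\item Zhuang, R. and J. Lederer (2018). Maximum regularized likelihood estimators: a general prediction theory and applications. \emph{Stat} 7. arXiv:1710.02950.
\end{list}}

\end{document}
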